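# On Complexity of Tie-Breaking in Bilevel Linear Programming: A Dichotomy for Smooth Affine-Invariant Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the follower in a bilevel linear program (BLP) has several optimal responses, the leader needs a rule for valuing the tie. The $\alpha$-strong-weak rule takes a fixed convex combination of the best and the worst outcome, and it includes the optimistic and pessimistic models. We show that computational complexity singles out these rules. Call a rule *regular* if it does not depend on coordinates or units, and if it varies smoothly under Minkowski interpolation between reaction sets. For BLPs with several independent followers and linear coupling constraints on the anticipated costs, we prove a dichotomy. The problem is NP-complete for every strong-weak rule with rational $\alpha$. For every regular rule that is not strong-weak, it is hard for the existential theory of the reals, $\exists\mathbb{R}$, already with one coupling constraint.

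Two further results concern a single follower and no coupling constraints. First, if a regular rule is not strong-weak, then it or its mirror image is NP-hard under Turing reductions for one fixed lower-level problem. Second, the problem is $\exists\mathbb{R}$-hard if, with a fixed positive rational probability, the follower breaks ties by a regular rule that ignores the leader's costs and treats independent subproblems separately. This holds even if every leader's decision is $\alpha$-strong-weak optimal for every $\alpha$. For a follower that returns the analytic center of its optimal face, the problem is $\exists\mathbb{R}$-complete.

**Keywords:** bilevel linear programs, computational complexity, strong-weak approach, tie-breaking, existential theory of the reals

## 1 Introduction

In a bilevel program, a *leader* commits to a decision and a *follower* responds by solving an optimization problem that depends on it. If the follower's optimum is not unique, then the leader's problem is defined only after an assumption on how the tie is broken. Many such assumptions are in use. We ask how the choice among them affects the complexity of the problem.

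Formally, the leader selects $x\in\mathbb{X}:=\{x \mid A_1x\le b_1\}$ and incurs the cost $c^\top x+d_1^\top y$, where $y$ belongs to the follower's *reaction set*

$$\mathcal{R}(x):=\operatorname{argmax}\{d_2^\top y \mid A_2x+By\le b_2\}.$$

Sign restrictions are part of the two systems. Throughout, the data are rational, $\mathbb{X}$ is a nonempty polytope, and the follower's feasible set is nonempty and bounded for every $x\in\mathbb{X}$.

A *tie-breaking rule* $\Phi$ assigns to each nonempty polytope $P\subset\mathbb{R}^n$, $n\ge1$, and each $d\in\mathbb{R}^n$ a number $\Phi(P,d)$ between the minimum and the maximum of $d^\top y$ over $P$. This number is the cost that the leader anticipates. Each rule defines the problem

$$[\Phi\text{-BLP}]:\qquad \min_{x\in\mathbb{X}}\ f_\Phi(x):=c^\top x+\Phi(\mathcal{R}(x),d_1).$$

The *$\alpha$-strong-weak* rule [2, 7], with $\alpha\in[0,1]$, is

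$$\Phi_\alpha(P,d):=\alpha\min_{y\in P}d^\top y+(1-\alpha)\max_{y\in P}d^\top y .$$

It is optimistic for $\alpha=1$ and pessimistic for $\alpha=0$. In the *Bayesian* approach [17, 23], the leader instead averages over a distribution on $P$. The uniform distribution gives the *neutral* rule.

The optimistic and pessimistic problems are strongly NP-hard [10] and belong to NP [4]. The optimistic problem can be modeled by mixed-integer linear programs (MILPs) [3] and is polynomially solvable for a fixed number of follower variables [8]; see [5, 12] for recent refinements. Knowing an optimal solution of one of the two problems does not make the other easy [25]. Lagos and Prokopyev [13] show that the strong-weak problem remains strongly NP-hard when both solutions are known. For a follower with random costs, the leader's objective is piecewise linear [21], but evaluating it is #P-hard [6].

These results treat one model at a time. They leave open whether the strong-weak family is merely one convenient compromise between optimism and pessimism, or whether it is special. To address this question, call a rule *regular* if it has the following two properties.

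**(R1) Invariance.** For every injective affine map $y\mapsto My+a$ and every $\lambda>0$,
$$\Phi(MP+a,d)=\Phi(P,M^\top d)+d^\top a\qquad\text{and}\qquad \Phi(P,\lambda d)=\lambda\Phi(P,d).$$

**(R2) Smoothness.** For all polytopes $K,L\subset\mathbb{R}^n$ and all $d\in\mathbb{R}^n$, the *profile*
$$g(t):=\Phi\big((1-t)K+tL,\ d\big)$$
is continuous on $[0,1]$, differentiable on $(0,1)$, and of class $C^3$ outside a finite set.

Property (R1) says that the prediction does not depend on how the modeler coordinatizes the follower's decisions or measures costs. In (R2), the sum is the Minkowski sum. For $0<t<1$ the polytope keeps its facet normals and its combinatorial type, so (R2) forbids kinks only where no combinatorial change occurs.

The strong-weak and neutral rules are regular. So is every belief that tilts the uniform distribution smoothly toward, or away from, the leader's interest; see Remark 1. We say that $\Phi$ *is strong-weak* if, for some $\alpha$, it agrees with $\Phi_\alpha$ whenever $d$ is rational and $P$ has a rational constraint matrix. This covers all pairs $(P,d)$ that occur in an instance.

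The classification takes its cleanest form with $k$ independent followers, where follower $j$ has reaction set $\mathcal{R}_j(x)$ and causes the leader the cost $d_{1j}^\top y_j$:

$$[\Phi\text{-MBLP}]:\qquad \min_{x\in\mathbb{X}}\Big\{c^\top x+\sum_{j=1}^k z_j\ \Big|\ z_j=\Phi(\mathcal{R}_j(x),d_{1j})\ \ \forall j,\quad Hx+Gz\le h\Big\}.$$

The rows of $Hx+Gz\le h$ are *coupling constraints* on the anticipated costs. With $k=1$ and no such rows, we recover $\Phi$-BLP.

Complexity statements refer to the decision version, which asks for a feasible solution of value at most a given rational number. The rule is fixed and is not part of the input. The class $\exists\mathbb{R}$ consists of the problems that reduce in polynomial time to the real solvability of a system of polynomial equations and inequalities. It satisfies $\mathrm{NP}\subseteq\exists\mathbb{R}\subseteq\mathrm{PSPACE}$, and the first inclusion is believed to be strict; see [20].

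Our *main result* is the following dichotomy.

**Theorem 1.** *Let $\Phi$ be a regular rule.*

*(a) If $\Phi$ is strong-weak with rational $\alpha$, then $\Phi$-MBLP is NP-complete, and every feasible instance has a rational optimal solution. The problem is polynomially solvable if the total number of follower variables is fixed.*

*(b) If $\Phi$ is not strong-weak, then $\Phi$-MBLP is $\exists\mathbb{R}$-hard, even with one coupling constraint and followers of fixed size. Moreover, there are instances whose unique optimal solution has arbitrarily large algebraic degree.*

Hence, unless $\mathrm{NP}=\exists\mathbb{R}$, no regular rule outside the strong-weak family keeps $\Phi$-MBLP in NP. Part (a) follows the basis arguments of [4, 8]; the new content is part (b).

The next two results concern one follower and no coupling constraints. The *mirror image* of $\Phi$ is $\bar\Phi(P,d):=-\Phi(P,-d)$. Mirroring exchanges optimism and pessimism, and $\bar\Phi_\alpha=\Phi_{1-\alpha}$.

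An *impartial response* is a map $p$ with $p(P)\in P$ for every polytope $P$. It models the chosen, or expected, response of a follower who ignores the leader's costs. We call $p$ *regular* if the rule $d^\top p(P)$ is regular, and *separable* if $p(P\times Q)=(p(P),p(Q))$ for all $P,Q$. The centroid, which gives the neutral rule, has both properties. A follower who is impartial with probability $\gamma$, and otherwise behaves as in the strong-weak model, gives the rule

$$\Phi(P,d)=(1-\gamma)\,\Phi_\alpha(P,d)+\gamma\, d^\top p(P),\qquad \alpha\in[0,1],\quad\gamma\in(0,1]. \tag{1}$$

**Theorem 2.** *Let $\Phi$ be a regular rule that is not strong-weak.*

*(a) There is a fixed lower-level problem, depending on one leader's variable, such that at least one of $\Phi$-BLP and $\bar\Phi$-BLP is NP-hard under Turing reductions on instances with this lower level. If $\Phi$ has the form (1) with regular $p$, then $\Phi$-BLP itself is hard, and two follower variables suffice.*

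*(b) There is an instance of $\Phi$-BLP with $\mathbb{X}=[0,1]$ for which the epigraph of $f_\Phi$ is not a projection of the feasible set of any MILP.*

By Theorem 1(a), a strong-weak rule with rational $\alpha$ and its mirror image are both polynomially solvable in the setting of Theorem 2(a).

Our last result also covers the *analytic center* of $\mathcal{R}(x)$. This point maximizes over $\mathcal{R}(x)$ the sum of the logarithms of those slacks that do not vanish identically on $\mathcal{R}(x)$. It is the limit of the central path of interior-point methods [24]. It depends on the follower's inequalities and not only on the set $\mathcal{R}(x)$, so we list it separately.

**Theorem 3.** *Let $\Phi$ be given by (1) with rational $\alpha$ and $\gamma$, where $p$ is either regular and separable, or the analytic center. Then $\Phi$-BLP is $\exists\mathbb{R}$-hard, even on instances in which every $x\in\mathbb{X}$ is $\alpha'$-strong-weak optimal for every $\alpha'\in[0,1]$. On such instances, it is also $\exists\mathbb{R}$-hard to find a point within distance $1/3$ of an optimal solution. For the analytic center, $\Phi$-BLP is $\exists\mathbb{R}$-complete.*

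Thus, in the spirit of [13], complete knowledge of the strong-weak solutions is of no help once the follower is impartial in this way with any positive probability.

Three lines of earlier work are close to our proofs.

- The strong-weak rule is the Hurwicz criterion, which Milnor [19] characterizes by decision-theoretic axioms for finite payoff matrices.
- Our Lemma 2 is a variant of the classification theorems for covariant valuations by Ludwig [16] and Li [14, 15], and it uses their technique of dissecting simplices. We prove it directly because we need it for rational polytopes and without continuity.
- Miltzow and Schmiermann [20] prove $\exists\mathbb{R}$-hardness for systems of linear constraints and many copies of one curved constraint whose derivatives at a base point are rational. In our setting all nonlinearity must fit into one objective and at most one constraint, and nothing is known about the arithmetic of $\Phi$. We use homogeneity instead: the equality case of Jensen's inequality encodes multiplication exactly.

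Section 2 proves Theorem 1, Section 3 proves Theorems 2 and 3, and Section 4 discusses the scope of the results.

We write $h_P(w):=\max_{y\in P}w^\top y$ for the support function and $\Delta_n:=\{\xi\in\mathbb{R}^n_+\mid\sum_i\xi_i\le1\}$ for the standard simplex. A polytope is *rational* if its vertices are. A *basis* of a matrix $B$ with $n$ columns is a set $I$ of $n$ linearly independent rows, and $B_I$ is the corresponding submatrix. Note that (R1) implies $\Phi(\lambda P,d)=\lambda\Phi(P,d)$ for all $\lambda\ge0$.

## 2 Main result: proof of Theorem 1

We reduce from the following problem, **QUAD**. Given a list $S=(q_1,\dots,q_m)$ of integer polynomials of degree at most two in $\xi\in\mathbb{R}^n$, is the set $Z(S)$ of their common zeros in $\Delta_n$ nonempty?

This problem is $\exists\mathbb{R}$-hard. Indeed, by [1] it is $\exists\mathbb{R}$-complete to decide whether equations of the forms $x_i=1$, $x_i+x_j=x_l$ and $x_ix_j=1$ have a solution in $[1/2,2]^n$. Substitute $x_i=(1+3n\xi_i)/2$, add new variables with the equations $n(\xi_i+\xi_{n+i})=1$, and clear denominators.

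The proof has four steps. Lemma 1 relates Minkowski sums to lower-level problems. Lemma 2 shows that an invariant rule that is additive under Minkowski sums agrees with a strong-weak rule. Lemma 3 deduces that every other regular rule has a curved profile. Lemma 4 turns any curved profile into an exact penalty for **QUAD**.

**Lemma 1.** *(i) For rational polytopes $K,L\subset\mathbb{R}^n$, there are rational $B,b^1,b^2$ such that*
$$u_1K+u_2L=\{y\mid By\le u_1b^1+u_2b^2\}\qquad\text{for all }u\in\mathbb{R}^2_+ .$$

*(ii) Every nonempty polytope with a rational constraint matrix has the form $\sum_{i=1}^r\lambda_iK_i$, with rational polytopes $K_i$ and real $\lambda_i\ge0$.*

*Proof.* (i) The normal cones at the vertices of $K+L$ cover $\mathbb{R}^n$, and both $h_K$ and $h_L$ are linear on each of them. Let the rows $B_i$ of $B$ be rational generators of all these cones, and put $b^1_i:=h_K(B_i)$ and $b^2_i:=h_L(B_i)$. The inclusion "$\subseteq$" is clear. Conversely, a solution $y$ of the system satisfies $w^\top y\le u_1h_K(w)+u_2h_L(w)$ for the generators of each cone, and hence for all $w$. Thus $y\in u_1K+u_2L$.

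(ii) Let the polytope be $P(b):=\{y\mid By\le b\}$. Let $\mathcal I$ be the set of bases $I$ with $B_I^{-1}b_I\in P(b)$. The set
$$C:=\{b'\mid BB_I^{-1}b'_I\le b'\ \ \forall I\in\mathcal I\}$$
is a rational polyhedral cone containing $b$. For every $w$, some $I\in\mathcal I$ satisfies $B_I^{-\top}w\ge0$. This basis is optimal for every $b'\in C$, so $h_{P(b')}(w)=w^\top B_I^{-1}b'_I$ is linear in $b'$ on $C$. Writing $b=\sum_i\lambda_ib^i$ with rational generators $b^i$ of $C$ and $\lambda_i\ge0$, we obtain $P(b)=\sum_i\lambda_iP(b^i)$. ■

**Lemma 2.** *Let $\Phi$ satisfy (R1), put $\alpha:=1-\Phi([0,1],1)$, and fix $n$ and $d\in\mathbb{Q}^n$. Suppose that $\Phi(K+L,d)=\Phi(K,d)+\Phi(L,d)$ for all rational polytopes $K,L\subset\mathbb{R}^n$. Then $\Phi(P,d)=\Phi_\alpha(P,d)$ for all rational polytopes $P\subset\mathbb{R}^n$.*

*Proof.* The function $\Psi(P):=\Phi(P,d)-\Phi_\alpha(P,d)$ is additive on rational polytopes. We show that $\Psi(P)=0$ by induction on $r=\dim P$. For points this is clear. For a segment, parametrize it by $[0,1]$ starting from its cheaper end and apply (R1). So let $r\ge2$.

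*Step 1: reduction to simplices.* Let a rational hyperplane through the relative interior cut $P$ into two $r$-dimensional parts $P^+$ and $P^-$, with common facet $P^0$. For each $w$, the larger of $h_{P^+}(w)$ and $h_{P^-}(w)$ equals $h_P(w)$. The smaller equals $h_{P^0}(w)$, because the segment joining the two maximizers meets $P^0$. Hence $P+P^0=P^++P^-$. As $\Psi(P^0)=0$ by induction, we get

$$\Psi(P)=\Psi(P^+)+\Psi(P^-). \tag{2}$$

Triangulate $P$ using its own vertices. Cut successively by all hyperplanes of the affine hull of $P$ that are spanned by facets of the simplices. This splits $P$ into cells, and it splits each simplex into those of the same cells that it contains. By (2), $\Psi(P)$ is the sum of the values of $\Psi$ on the simplices.

*Step 2: simplices.* Let $T$ be a rational simplex with vertices $v_0,\dots,v_r$ and costs $c_i:=d^\top v_i$. Since $T$ is an injective affine image of $\Delta_r$, property (R1) shows that $\Psi(T)$ depends only on $(c_0,\dots,c_r)$. For a rational point $v$ in the interior of the edge $[v_0,v_1]$, cut $T$ through $v,v_2,\dots,v_r$. The two parts arise from $T$ by replacing $v_0$ or $v_1$ with $v$.

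Suppose that two vertices have equal costs, say $c_0=c_1$. Take $v$ to be the midpoint. Both parts have the same list of costs as $T$, so (2) gives $\Psi(T)=2\Psi(T)$, that is, $\Psi(T)=0$.

Otherwise, relabel so that $c_0<c_2<c_1$, and choose $v$ with $d^\top v=c_2$. Each part now has two vertices of equal cost, so (2) again gives $\Psi(T)=0$. ■

Call a function $g$ *curved* if $g\in C^3[0,1]$ and $g''$ has no zero on $[0,1]$.

**Lemma 3.** *(i) If $\Phi$ is regular and not strong-weak, then it has a curved profile with rational $K,L,d$.*

*(ii) If $p$ is a regular impartial response, then the rule $d^\top p(P)$ has a curved profile with rational $K,L\subset\mathbb{R}^2$ and rational $d$. Either sign of $g''$ can be obtained.*

*Proof.* Consider a profile $g$ of a regular rule with rational $K,L,d$. Suppose that $g''(t)\neq0$ at some $t\in(0,1)$ outside the finite exceptional set in (R2). Then $g$ is $C^3$ with $g''\ne0$ on an interval $[t_0,t_1]$ with rational endpoints. Replacing $K$ and $L$ by the polytopes at $t_0$ and $t_1$ gives a curved profile.

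If there is no such $t$, then $g$ is piecewise affine, and (R2) forces it to be affine on $[0,1]$. Evaluating at $t=1/2$ and using homogeneity gives
$$\Phi(K+L,d)=\Phi(K,d)+\Phi(L,d).$$

(i) Suppose that no rational profile is curved. By the above and Lemma 2, $\Phi=\Phi_\alpha$ on rational polytopes and rational $d$.

Fix rational $K_1,\dots,K_r$ and $d$. The function $\lambda\mapsto\Phi(\sum_i\lambda_iK_i,d)$ on $\mathbb{R}^r_+$ is continuous in each variable separately. Indeed, for any polytopes $Q$ and $K$ and any $s\ge 0$,
$$\Phi(Q+sK,d)=(1+s)\,g\big(s/(1+s)\big),$$
where $g$ is the profile of $Q,K,d$. At rational $\lambda$, this function agrees with the linear function $\Phi_\alpha(\sum_i\lambda_iK_i,d)$. Passing to real values one coordinate at a time, we see that the two agree everywhere. By Lemma 1(ii), $\Phi$ is strong-weak, a contradiction.

(ii) Suppose that no rational profile in the plane is curved. Then Lemma 2 with $n=2$ gives $d^\top p(\Delta_2)=\Phi_\alpha(\Delta_2,d)$ for all rational $d$. The right-hand side equals $1-\alpha$ for $d=(1,0)$, $(0,1)$ and $(1,1)$, and it equals $-\alpha$ for $d=(-1,0)$. Linearity of the left-hand side requires both $\alpha=1$ and $\alpha=1/2$, which is impossible. Finally, replacing $d$ by $-d$ changes the sign of $g''$. ■

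Next, fix a curved function $g$, and let $\sigma\in\{-1,1\}$ be the sign of $g''$. For $u,v\in\mathbb{R}^2_+$, write $|u|:=u_1+u_2$ and define

$$F(u):=|u|\,g\big(u_2/|u|\big),\quad F(0):=0,\qquad D(u,v):=\sigma\big(F(u)+F(v)-F(u+v)\big). \tag{3}$$

If $g$ is the profile of a regular rule $\Phi$ for $K,L,d$, then homogeneity gives

$$F(u)=\Phi(P(u),d),\qquad\text{where }P(u):=u_1K+u_2L. \tag{4}$$

Given an instance $S$ of **QUAD**, introduce a variable $\lambda$ and variables $\eta_{ij}$ for $1\le i\le j\le n$. Let $\hat q_l(\lambda,\xi,\eta)$ be the linear form obtained from $q_l$ by replacing each $\xi_i\xi_j$ with $\eta_{ij}$ and multiplying the constant term by $\lambda$. Define the polyhedral cone

$$C(S):=\Big\{(\lambda,\xi,\eta)\ \Big|\ \xi\ge0,\ \ \sum_i\xi_i\le\lambda,\ \ 0\le\eta_{ij}\le\lambda\ \ \forall i\le j,\ \ \hat q_l(\lambda,\xi,\eta)=0\ \ \forall l\Big\},$$

and let $X(S)$ be its slice $\lambda=1$, which is a polytope.

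We may assume that $X(S)\neq\emptyset$. Otherwise $Z(S)=\emptyset$; this case is detected by linear programming, and we then replace $S$ by the "no" instance $(\xi_1^2,\,2\xi_1-1)$. Finally, put

$$u^{ij}:=(\lambda,\ \xi_i),\qquad v^{ij}:=(\lambda+\xi_j,\ \xi_i+\eta_{ij}), \tag{5}$$

$$\Pi_S:=\sum_{i\le j}D(u^{ij},v^{ij}),\qquad \rho:=\sum_{i\le j}(\eta_{ij}-\xi_i\xi_j)^2 .$$

**Lemma 4.** *The function $\Pi_S$ is continuous and positively homogeneous on $C(S)$. There are constants $0<\kappa_1\le\kappa_2$, depending only on $g$, such that*
$$\kappa_1\rho\le\Pi_S\le\kappa_2\rho\qquad\text{on }X(S).$$
*In particular, $\Pi_S\ge0$ on $X(S)$, and its zeros there are exactly the points with $\xi\in Z(S)$ and $\eta_{ij}=\xi_i\xi_j$ for all $i\le j$.*

*Proof.* Continuity and homogeneity follow from (3). For nonzero $u,v\in\mathbb{R}^2_+$, put
$$a:=|u|,\quad b:=|v|,\quad s:=u_2/a,\quad t:=v_2/b,\quad \mu:=(as+bt)/(a+b).$$
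Expand $g$ at $\mu$. The first-order terms cancel, so for some $s',t'\in[0,1]$,
$$D(u,v)=\sigma\big(ag(s)+bg(t)-(a+b)g(\mu)\big)=\tfrac12\Big(a|g''(s')|(s-\mu)^2+b|g''(t')|(t-\mu)^2\Big).$$
Moreover,
$$a(s-\mu)^2+b(t-\mu)^2=\frac{ab}{a+b}(s-t)^2=\frac{(u_1v_2-u_2v_1)^2}{ab(a+b)} .$$

For the vectors (5) on $X(S)$, we have $u_1v_2-u_2v_1=\eta_{ij}-\xi_i\xi_j$, $1\le a\le2$ and $1\le b\le4$. The bounds therefore hold with $\kappa_1=\min|g''|/96$ and $\kappa_2=\max|g''|/4$. The last claim follows because $\hat q_l(1,\xi,\eta)=q_l(\xi)$ whenever $\rho=0$. ■

We can now prove the main result.

*Proof of Theorem 1.* (a) NP-hardness holds already for one follower with $d_1=d_2$ [10], where all rules coincide.

For the other claims, consider one follower and drop the index $j$. Call a basis $I$ of $B$ *optimistic* if $B_I^{-\top}(d_2-\varepsilon d_1)\ge0$ for all sufficiently small $\varepsilon>0$. This condition does not involve $x$ and can be checked in polynomial time. Suppose that the point
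$$y_I(x):=B_I^{-1}(b_2-A_2x)_I$$
of an optimistic basis is feasible for the follower. Then it maximizes $(d_2-\varepsilon d_1)^\top y$ for all small $\varepsilon>0$, and so it minimizes $d_1^\top y$ over $\mathcal{R}(x)$.

Such a basis exists for every $x\in\mathbb{X}$. Indeed, for each $\varepsilon$ some basis is primal and dual feasible. One basis serves for a sequence $\varepsilon\downarrow0$, and the values of $\varepsilon$ for which it is dual feasible form an interval. *Pessimistic* bases are defined in the same way using $d_2+\varepsilon d_1$.

Now fix an optimistic and a pessimistic basis for every follower, and require their points to be feasible. This imposes linear constraints on $x$ and makes each $z_j$ an affine function of $x$. Thus $\Phi$-MBLP is the minimum of finitely many bounded rational linear programs of polynomial size, one for each choice of bases. The bases form an NP certificate, and an optimal vertex is rational. If the total number of follower variables is fixed, there are only polynomially many choices.

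(b) Take rational $K,L,d$ with a curved profile from Lemma 3(i). They depend only on $\Phi$. Given $S$, let the leader choose a point of $X(S)$.

For each pair $i\le j$, introduce three followers with objective zero and feasible sets
$$P(u^{ij}),\qquad P(v^{ij}),\qquad P(u^{ij}+v^{ij}).$$
The leader's cost vector is $d$ for each of them. By Lemma 1(i), these are lower-level problems of fixed size whose right-hand sides are affine in the leader's variables. By (3) and (4), the followers split into two groups $J_+$ and $J_-$ such that
$$\Pi_S=\sum_{l\in J_+}z_l-\sum_{l\in J_-}z_l .$$

The values $|z_l|$ are bounded by a constant, so we can choose an integer $M=O(n^2)$ with $\sum_l|z_l|\le M$ on $X(S)$. Add a leader's variable $\zeta\in[-M,M]$ with cost coefficient $-2$, and the single coupling constraint
$$\zeta\le\sum_{l\in J_-}z_l .$$
All other entries of $c$ are zero. For each point of $X(S)$, the unique best $\zeta$ makes this constraint tight, and the objective then equals $\Pi_S$. By Lemma 4, a feasible solution of value at most zero exists if and only if $Z(S)\ne\emptyset$. The construction takes polynomial time.

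For the last claim, let $S$ consist of the equations $(2n\xi_1)^2=2$ and $(2n\xi_{i+1})^2=2n\xi_i$ for $i<n$. Then $Z(S)$ is a single point, so the optimal solution is unique. Its coordinate $\xi_n=2^{1/2^n}/(2n)$ has degree $2^n$ over $\mathbb{Q}$. ■

**Remark 1.** Theorem 1(b) applies to a large family of beliefs. Let $\varphi:[0,1]\to(0,\infty)$ be smooth. Let $\Phi(P,d)$ be the mean of $d^\top y$ under the density on $P$ that is proportional to $\varphi$ evaluated at the cost, rescaled to range over $[0,1]$. If the cost is constant on $P$, use that constant. The neutral rule is the case $\varphi\equiv1$, and a decreasing $\varphi$ models partial cooperation.

Property (R1) is immediate. For $0<t<1$, the polytopes $(1-t)K+tL$ have barycentric subdivisions of the same type, with vertices affine in $t$, so the profile is smooth there. Continuity at $t=0$ and $t=1$ follows from a theorem of Salas and Svensson [23]: for a linear lower level with bounded feasible sets, the uniform distribution on $\mathcal{R}(x)$ is weakly continuous in $x$.

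None of these rules is strong-weak. Triangles with vertex costs $(0,0,1)$ and $(0,1,1)$ have cost densities proportional to $(1-s)\varphi(s)$ and $s\varphi(s)$, and hence different means.

## 3 A single follower: proofs of Theorems 2 and 3

The first proof uses **3SAT** [9] and a polytope whose planar projection touches a parabola only at points that come from satisfying assignments. The idea goes back to the hardness proofs of Pardalos and Vavasis [22] and Matsui [18].

Given a formula in $n$ variables, let $Q$ be the following polytope. It has variables $x_i\in[0,1]$, and in each clause the values of the three literals ($x_i$ or $1-x_i$) sum to at least one. Further, $s_0=\eta_0=0$ and, for $i=1,\dots,n$,

$$s_i=x_i+\tfrac14s_{i-1},\qquad \eta_i=x_i+\tfrac12w_i+\tfrac1{16}\eta_{i-1},\qquad \max\big\{0,\ s_{i-1}-\tfrac43(1-x_i)\big\}\le w_i\le\tfrac43 .$$

Note that $0\le s_i\le4/3$ on $Q$. The polytope is nonempty, since we can take $x_i=1/2$ and $w_i=4/3$.

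**Lemma 5.** *If the formula is satisfiable, then $\eta_n=s_n^2$ at some point of $Q$. Otherwise, $\eta_n-s_n^2\ge16^{-n}$ on all of $Q$.*

*Proof.* We have
$$\eta_i-s_i^2=x_i(1-x_i)+\tfrac12(w_i-x_is_{i-1})+\tfrac1{16}(\eta_{i-1}-s_{i-1}^2).$$
For a satisfying assignment $x$, the choice $w_i=x_is_{i-1}$ is feasible and gives $\eta_n=s_n^2$.

In general, averaging the two lower bounds on $w_i$ with weights $1-x_i$ and $x_i$ gives $w_i\ge x_is_{i-1}-\frac43x_i(1-x_i)$. Hence
$$\eta_n-s_n^2\ge\tfrac13\sum_{i=1}^n16^{-(n-i)}x_i(1-x_i).$$
If the formula is unsatisfiable, then some $x_i$ lies in $[1/3,2/3]$, since otherwise rounding $x$ would satisfy every clause. The right-hand side is then at least $\frac2{27}\cdot16^{-(n-1)}>16^{-n}$. ■

*Proof of Theorem 2.* Take a curved profile $g$ with rational $K,L,d$ from Lemma 3(i). The fixed follower has objective zero and feasible set $(1-t)K+tL$, where $t\in[0,1]$ is a leader's variable. The leader's cost vector is $d$, so the anticipated cost is $g(t)$.

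(a) The profile of $\bar\Phi$ for $K,L,-d$ is $-g$. After passing to $\bar\Phi$ if necessary, we may therefore assume that $g''<0$. For a rule of the form (1), the profile is an affine function plus $\gamma$ times a profile of $d^\top p(P)$. In that case Lemma 3(ii) gives $g''<0$ for $\Phi$ itself, with $K,L\subset\mathbb{R}^2$.

Suppose that we have an oracle for the decision problem with this follower. Given a formula, put $\varepsilon:=32^{-n}$. Binary search on instances in which $t$ is fixed yields, with $O(n)$ queries, rational approximations of $g(0)$, $g(\varepsilon)$ and $g(2\varepsilon)$ with error at most $\varepsilon^3$. Let $a(s)=a_0+a_1s+a_2s^2$ interpolate them at $s=0,1,2$.

The quadratic Taylor polynomial of $s\mapsto g(\varepsilon s)$ at zero has error $O(\varepsilon^3)$ on $[0,2]$. Its coefficients therefore differ from those of $a$ by $O(\varepsilon^3)$. So there is a constant $C$, depending only on $g$, such that for all large $n$,
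$$|g(\varepsilon s)-a(s)|\le C\varepsilon^3\ \ \text{on }[0,2],\qquad a_2\le-\varepsilon^2/C .$$

Let the leader choose a point of $Q$, set $t=\varepsilon s_n$, and minimize $g(t)-a_1s_n-a_2\eta_n$. Up to an error of at most $C\varepsilon^3$, this objective equals
$$a_0+|a_2|\,(\eta_n-s_n^2).$$
By adding unused variables, we may assume that $n$ is large and $2^n>2C^2$. The error is then smaller than $|a_2|16^{-n}/2$. By Lemma 5, the formula is satisfiable if and only if the optimal value is at most $a_0+|a_2|16^{-n}/2$.

(b) Take $\mathbb{X}=[0,1]$ and $c=0$, so that $f_\Phi=g$. A projection of the feasible set of an MILP is a countable union of polyhedra. If the epigraph of $g$ were such a union, then one polyhedron contained in it would include infinitely many points of the graph. If $g''>0$, each of these points would be an extreme point of that polyhedron, which is impossible. If $g''<0$, the segment between two of them would leave the epigraph, which is also impossible. ■

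For Theorem 3 we use a bound of Jeronimo and Perrucci [11, Theorem 1], specialized to degree at most four. If such a polynomial has integer coefficients of bit size at most $\tau$ and is positive on $\Delta_n$, then its minimum over $\Delta_n$ is at least

$$2^{-(\tau+2n+3)4^{n+1}}. \tag{6}$$

*Proof of Theorem 3.* We proceed in five steps.

*Step 1: a building block.* We need planar polytopes $P(u)$, $u\in\mathbb{R}^2_+$, given by a fixed rational system with right-hand side linear in $u$, and a rational vector $d$, with two properties:

- The minimum and the maximum of $d^\top y$ over $P(u)$ are linear in $u$.
- We have $d^\top p(P(u))=F(u)$, where $F$ comes from (3) for a curved $g$ with $g''>0$.

For regular $p$, these are provided by Lemmas 1(i) and 3(ii), together with (4). For the analytic center, take $d=(-1,0)$ and
$$P(u):=\{y\mid y_1\ge0,\ \ y_2\ge0,\ \ y_1\le u_1+u_2,\ \ y_1+y_2\le2u_1+3u_2\}.$$
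The extreme costs are $-|u|$ and $0$, and the center scales linearly with $u$. For $u=(1-t,t)$, the center satisfies $y_2=(2+t-y_1)/2$, and $y_1$ maximizes $\log y_1+\log(1-y_1)+2\log(2+t-y_1)$. Thus $y_1$ is the smaller root of $4y^2-(7+2t)y+2+t=0$, and
$$g(t)=-y_1=\tfrac18\Big(\sqrt{(2t+3)^2+8}-2t-7\Big),$$
which has $g''>0$. The analytic center is also separable for systems that consist of independent blocks.

*Step 2: the follower.* Let $\mathbb{X}$ be a polytope, and let $(u^e,v^e)$, $e\in E$, be pairs of vectors in $\mathbb{R}^2_+$ that depend affinely on $x\in\mathbb{X}$. Let $\omega(u)$ be the difference between the maximum and the minimum of $d^\top y$ over $P(u)$. It is linear in $u$. Choose an integer $W$ such that
$$r(x):=W-\sum_{e\in E}\omega(u^e+v^e)\ge1\qquad\text{on }\mathbb{X}.$$
For the pairs (5) with $\lambda\le1$, we can take $W=O(|E|)$. The follower has objective zero, and its feasible set is
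$$\mathcal{R}(x)=\prod_{e\in E}\Big(P(u^e)\times P(v^e)\times P(u^e+v^e)\Big)\times[0,r(x)]\times[0,r(x)].$$
The leader has $c=0$. The vector $d_1$ equals $(d,d,-d)$ on each triple and $(1,-1)$ on the last two coordinates.

By linearity, the cost of triple $e$ ranges over $[-\omega(u^e+v^e),\,\omega(u^e+v^e)]$. Hence $d_1^\top y$ ranges over exactly $[-W,W]$, for every $x$. Every strong-weak objective is therefore constant on $\mathbb{X}$, and every $x$ is optimal for every $\alpha'$.

By separability, the last two coordinates of $p(\mathcal{R}(x))$ are equal, and so
$$f_\Phi(x)=(1-\gamma)(1-2\alpha)W+\gamma\sum_{e\in E}D(u^e,v^e). \tag{7}$$

*Step 3: the decision problem.* Take $\mathbb{X}=X(S)$ and the pairs (5). By (7) and Lemma 4, the optimal value is at most $(1-\gamma)(1-2\alpha)W$ if and only if $Z(S)\neq\emptyset$.

*Step 4: locating an optimal solution.* Let $V(S):=\min_{X(S)}\Pi_S$. If $Z(S)\neq\emptyset$, then $V(S)=0$.

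Suppose that $Z(S)=\emptyset$. On $X(S)$, each $q_l(\xi)=q_l(\xi)-\hat q_l(1,\xi,\eta)$ is a linear combination of the differences $\xi_i\xi_j-\eta_{ij}$. The Cauchy–Schwarz inequality gives $\sum_lq_l^2\le A\rho$, where $A$ is the sum of the squares of all coefficients in $S$. Applying (6) to $\sum_lq_l^2$ and using Lemma 4, we can compute from $S$ an integer $N$, polynomially bounded in the size of $S$, such that
$$Z(S)=\emptyset\quad\Longrightarrow\quad V(S)>\kappa_2\,2^{-2^N}.$$

Let $S'$ be the system
$$4\xi_0=1,\qquad \xi_{i+1}=\xi_i^2\quad(0\le i<N),\qquad \xi_N^2=0 .$$
It has no solution, so $V(S')>0$. On the other hand, $X(S')$ contains the point with $\xi_i=4^{-2^i}$, $\eta_{NN}=0$, and $\eta_{ij}=\xi_i\xi_j$ for all other pairs. At this point $\rho=\xi_N^4\le2^{-2^N}$. Hence
$$0<V(S')\le\kappa_2\,2^{-2^N}.$$

Now let the leader choose $\lambda\in[0,1]$, $(\lambda,\xi,\eta)\in C(S)$ and $(1-\lambda,\xi',\eta')\in C(S')$. Apply Step 2 to the pairs (5) of both systems. By homogeneity, the minimum of the sum in (7) for a given $\lambda$ is
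$$\lambda V(S)+(1-\lambda)V(S').$$
So every optimal solution has $\lambda=1$ if $Z(S)\neq\emptyset$, and $\lambda=0$ otherwise. Any point within distance $1/3$ of an optimal solution decides **QUAD**.

*Step 5: membership for the analytic center.* Let $s:=b_2-A_2x-By$. We claim that $y$ is the analytic center of $\mathcal{R}(x)$ if and only if there are $\pi$ and $\nu$ with
$$s\ge0,\quad\pi\ge0,\quad B^\top\pi=d_2,\quad\pi^\top s=0,\quad B^\top\nu=0,\quad\big(\pi_i>0\ \text{ or }\ \nu_is_i=1\big)\ \ \forall i .$$

If these conditions hold, then $y$ and $\pi$ are primal and dual optimal. The slacks that vanish on all of $\mathcal{R}(x)$ are then exactly those with $\pi_i>0$. The conditions on $\nu$ are the Lagrange conditions for maximizing the concave function $\sum_{i:\pi_i=0}\log s_i$ over $\mathcal{R}(x)$, so $y$ is the center.

Conversely, if $y$ is the center, strict complementarity provides $\pi$ and the Lagrange conditions provide $\nu$. Together with an optimistic and a pessimistic basis, guessed as in the proof of Theorem 1(a), this gives an existential formula of polynomial size for the decision problem. ■

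## 4 Concluding remarks

Among regular rules, the strong-weak ones are exactly those whose profiles are all affine on rational data. Any other regular rule is curved somewhere, and because it is homogeneous, this curvature lets the leader multiply. The hardness does not come from the difficulty of evaluating $\Phi$, since the constructions only use polytopes of fixed size and their products.

The hypotheses play different roles. The hardness proofs of Theorems 1(b) and 2 need only homogeneity and one curved rational profile, so they also apply to any rule that has these two properties without being regular. Regularity is what guarantees that such a profile exists, and neither (R1) nor differentiability can be dropped from Lemma 3(i):

- Lexicographic tie-breaking violates (R1). It has affine profiles and is not strong-weak.
- Let $\Phi(P,d)$ be the least value of $d^\top(y+y')/2$ over pairs of vertices $y,y'$ that are the unique maximizer and the unique minimizer of a common linear function. This rule satisfies (R1), and its profiles are minima of finitely many affine functions. It is not strong-weak, since it takes the values $0$ and $1/2$ on triangles with vertex costs $(0,0,1)$ and $(0,1,1)$.

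Lagos and Prokopyev [13] also raise the case of a follower who need not solve its problem to optimality. Theorem 1 carries over to followers who may choose any response within a given rational additive tolerance of their optimum. The followers in our hard instances have objective zero, so the tolerance does not affect them. For part (a), it suffices to fix one more basis per follower, which makes that follower's optimal value affine in $x$.

Our $\exists\mathbb{R}$-hardness results concern exact thresholds and the distance to optimal solutions. They do not give $\exists\mathbb{R}$-hardness of approximating the optimal value, and the reduction in Theorem 2 uses exponentially small numbers.

Finally, the coupling constraint in Theorem 1(b) serves only to reverse a sign. It can be omitted for the rules in Theorem 3. It can also be omitted for every rule in Theorem 1(b) if some followers are valued by $\Phi$ and the others by $\bar\Phi$, because $\bar\Phi(P,-d)=-\Phi(P,d)$. Whether $\Phi$-BLP itself is $\exists\mathbb{R}$-hard for every regular rule that is not strong-weak remains open.
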